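\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\setlist{itemsep=2pt,topsep=4pt}

\title{Deterministic Online Bin Packing with\\ Asymptotic Competitive Ratio $1.55+\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The best published bounds on the asymptotic competitive ratio of deterministic online bin packing are $1.54278$ from below and $1.57822$ from above. For every fixed $\eps>0$ we give a deterministic online algorithm with asymptotic ratio at most $31/20+\eps$ on all inputs. This removes more than $79\%$ of the gap between these bounds. It also passes the floor of $1.5762$ that Heydrich and van Stee proved for the Extreme Harmonic framework. The algorithm does not fix its packing proportions in advance. It packs items in batches, and a batch that finds room in earlier bins spends the bins it saves on space for items above $1/2$. The analysis uses three explicit weight functions and needs no computer search.
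\end{abstract}

\section{Introduction}

An online bin packing algorithm receives items with sizes in $(0,1]$ and must put each into a bin of capacity one before it sees the next. Its asymptotic competitive ratio is the infimum of all $R$ for which it uses at most $R\cdot\OPT+O(1)$ bins on every input. Balogh, Békési, Dósa, Epstein and Levin showed that no deterministic algorithm has ratio below $1.54278$ \cite{LB}, and that their algorithm Advanced Harmonic has ratio at most $1.57829$ \cite{AH}. Martin \cite[Theorem 3.2]{Martin} recently lowered the upper bound to $1.5782147437\ldots$ by re-tuning that algorithm. He also asked for a mechanism that decides adaptively how many items above $1/3$ to pair. We give such a mechanism.

\begin{theorem}\label{main}
For every $\eps>0$ there are a deterministic online bin packing algorithm and a constant $C_\eps$ such that, on every input,
\[\ALG\le\Bigl(\frac{31}{20}+\eps\Bigr)\OPT+C_\eps .\]
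\end{theorem}

The algorithm packs the items of size at most $1/2$ into \emph{containers}, and matches containers of load at most $1/2$ with the items above $1/2$. It opens at most $1.55$ containers per unit of volume, which suffices when items above $1/2$ are scarce. When they are plentiful, the containers of load above $1/2$ are what matters. We bound their number by a weight function under which half a bin weighs at most $0.55$. Three ingredients make both bounds possible at once.

\begin{enumerate}
\item \textbf{Adaptive pairing.} Items just above $1/3$ are placed in containers of smaller items when such containers exist. Each container saved in this way lets further items stay unpaired (Section~\ref{sserve}).
\item \textbf{Adaptive hedging near $1/7$.} These items must be prepared for all three branches of the adversary of \cite{LB}. We switch between two ways of packing them, according to the supply of smaller items (Sections~\ref{skits} and~\ref{senlarge}).
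\item \textbf{Reserves.} An item above $1/2$ that takes a container which may still grow is backed by a second item of nearly the same size. The adaptive rules can then ignore these items altogether (Section~\ref{splace}).
\end{enumerate}

The result is asymptotic. The algorithm depends on $\eps$, and the constant $C_\eps$ is very large. We do not change the lower bound. Each numerical inequality below is an evaluation of explicit rational functions at stated points.

\section{Preliminaries}

\subsection{Sizes and classes}

Put
\[R=1.55,\quad \rho=0.55,\quad \tau=\rho/R=11/31,\quad \nu=0.2574,\quad m_1=(1-\nu)/2=0.3713 .\]
Decimals in definitions are exact, and $x^+=\max\{x,0\}$. An item of size $z>1/2$ is \emph{big}, and $1-z$ is its \emph{gap}. The other items are of seven kinds:
\[\begin{array}{ccccccc}
\mathrm T&\mathrm A&\mathrm S&\mathrm F&\mathrm Q&\mathrm M&\mathrm L\\[2pt]
(0,\frac17]&(\frac17,\frac16]&(\frac16,\frac15]&(\frac15,\frac14]&(\frac14,\frac13]&(\frac13,m_1]&(m_1,\frac12]
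\end{array}\]

Fix a rational $\eps\in(0,1/100)$. We prove $\ALG\le(R+O(\eps))\OPT+O(1)$, where only the last constant depends on $\eps$.

Items of size at most $\eps^2$ are collected by Next Fit into blocks of capacity $\eps$. A block is treated as an item of size $\eps$ that arrives when the block is opened. We divide $(\eps^2,1/2]$ into finitely many \emph{classes} $(l,u]$ with rational endpoints and $u\le(1+\eps)l$. The endpoints include $\eps$ and all the fixed size thresholds named in this paper. The \emph{nominal size} of an item in $(l,u]$ is $u$. Big items are classified by their gaps.

Containers are built with nominal sizes, while the bins of the optimum are examined with actual sizes. Our weights have bounded slope within a class and are proportional to size on $(0,1/42]$. The difference therefore costs $O(\eps)\OPT+O(1)$, and we suppress it.

\subsection{Containers, steps and groups}

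A \emph{container} is a list of \emph{places}, each for one item of a specified class. Its \emph{load}, the total size of its places, is at most $1$. It is \emph{heavy} if its load exceeds $1/2$, and \emph{light} otherwise. Some containers are declared to be \emph{slots} when they are created. Light slots have load at most $1/3$. Apart from the rule for L-items in Section~\ref{splace}, a light container receives further places only if it is a slot, and it then becomes heavy.

An item of size at most $m_1$ takes a vacant place of its class. If there is none, the algorithm first performs a \emph{step}, which creates places for this class in new or old containers. A step either starts a \emph{group}, in which case it creates exactly $N$ places, or enlarges one existing group.

We describe batches by their numbers of containers \emph{per item}. All these ratios are rational, and a group takes part in at most four steps. Hence $N$ can be fixed so that all actual numbers are integers. Only $O(1)$ places are vacant at any time, and we count them as items. For a group $X$, let $\vol(X)$ be its total size and $H(X)$ its number of heavy containers.

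One operation is used repeatedly. To \emph{fill} $j$ places with size $s$ is to create these places in old containers, together with $Rsj/(1-Rks)$ new light containers of $k$ places each. The step has $j/(1-Rks)$ places in all, and exactly $R$ new containers per unit of volume. Unless stated otherwise, $k=\lfloor\tau/s\rfloor$ and the new containers are not slots.

\subsection{Three weight functions}

Table~\ref{tw} defines $w_0$, $w_1$ and $w_2$. Functions of size extend additively to sets of items. A group $X$ is \emph{valid} for $w$ if $H(X)\le w(X)$. For an F-size $f$ put $d(f)=1.8(0.21-f)^+\le0.018$. We also use the correction
\[c(s)=\begin{cases}-0.005& 1/7<s\le0.16,\\ d(s)&1/5<s\le1/4,\\ -0.018&1/4<s\le0.262,\\0&\text{otherwise.}\end{cases}\]

\begin{table}[htbp]
\centering\small
\caption{The weight functions.}\label{tw}
\begin{tabular}{llll}
\toprule
Size $s$&$w_0$&$w_1$&$w_2$\\
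\midrule
$(0,1/42]$&$0.975s$&$0.59s$&$0.154s$\\
$(1/42,1/15]$&$0.975s$&$0.59s$&$0.28s$\\
$(1/15,1/14]$&$0.975s$&$0.59s$&$0.154s+0.014$\\
$(1/14,0.0858]$&$0.975s$&$0.59s+0.01125$&$0.154s+0.014$\\
$(0.0858,1/10]$&$0.975s$&$0.59s+0.01125$&$0.154s+0.027$\\
$(1/10,3/28]$&$0.975s$&$0.59s+0.01125$&$0.28s+0.02$\\
$(3/28,1/7]$&$0.975s$&$0.975s$&$0.28s+0.02$\\
A&$0.975s$&$0.59s+0.085$&$0.154s+0.041$\\
S, F&$0.975s$&$0.975s$&$0.975s$\\
Q&$(1-Rs)/2$&$(1-Rs)/2$&$(1-Rs)/2$\\
M&$0.975s+0.0625$&$0.59s+0.17$&$0.154s+0.432$\\
L&$0.975s+0.0625$&$0.975s+0.0625$&$0.975s+0.0625$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[half a bin]\label{half}
Let $w$ be $w_i$ or $w_i+c$, where $i\in\{0,1,2\}$. Then $w(s)\le Rs$, and every multiset of total size below $1/2$ has weight at most $\rho$.
\end{lemma}

\begin{proof}
The first claim is read from the table. The multiset has at most one item above $1/4$, so its $w_0$-weight is at most $0.4875+0.0625=\rho$.

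We have $w_1\le w_0$ except on A-items, where $w_1\le w_0+0.03$. This settles $w_1$ if there is no A-item, or if there are at most two A-items and no item above $1/4$. Three cases remain.
\begin{itemize}
\item Three A-items leave less than $1/14$. The weight is at most $0.59/2+3\cdot0.085=\rho$.
\item An A-item and a Q-item leave less than $3/28$. The weight is at most $0.30625+0.59/4+0.085+0.01125=\rho$.
\item An A-item and an M-item leave less than $1/42$. The weight is at most $0.59/2+0.085+0.17=\rho$.
\end{itemize}

We have $w_2\le w_0$ except on M-items. Since $w_2(m)=29/60+0.154(m-1/3)$, we may replace an M-item by a size $1/3$ of weight $29/60$ and items below $1/42$. It then suffices to show that a total size below $1/6$ weighs at most $1/15$. If it contains an A-item, or two items above $1/15$ of which one exceeds $0.0858$, the other items are below $1/42$. The weight is then at most $0.154/6+0.041=1/15$. With two items in $(1/15,0.0858]$ it is at most $0.154/6+0.028+0.126/30<1/15$. Otherwise it is at most $0.28/6+0.02=1/15$.

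Adding $c$ can increase the weight only if there is an F-item $f<0.21$, which excludes M- and L-items. If there is also a Q-item $q$, the rest is below $1/20$. In that case $w_i(q)+c(q)\le0.975q+0.0625-0.018$ compensates for $d(f)$. Without a Q-item the weight is at most $0.4875+0.048$, unless $i=1$ and there are two A-items. Both are then below $0.16$ and the rest is below $1/70$. The weight is at most $0.975f+d(f)+0.59(1/2-f)+0.16=0.833-1.415f\le\rho$.
\end{proof}

\section{Building the containers}\label{sbuild}

\subsection{Kits}\label{skits}

For T- and A-sizes put $D=w_0-w_2$. Table~\ref{tw} gives
\begin{equation}\label{eD}
0.49s\le D(s)\le0.821s,\qquad w_0(s)-w_1(s)\le0.631D(s).
\end{equation}
For $m\in[1/3,m_1]$ put
\[h_0(m)=1-R\min\{m,\tfrac5{14}\},\qquad \Delta(m)=0.3695-0.821m,\qquad \mu(m)=\frac{0.154m+0.432-h_0(m)}{\Delta(m)} .\]
For M-sizes, $\Delta=w_2-w_0$ and $h_0=(1-\mu)w_2+\mu w_0$. The function $\mu$ increases from $\mu(1/3)=0$, stays below $1$, and is convex on $[1/3,5/14]$. Evaluating it, and taking its tangent at $5/14$, gives
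\begin{equation}\label{emu}
0.32<\mu(0.349)<0.33,\quad \mu(\tau)>0.468,\quad \mu(\tfrac5{14}-\eta)\ge0.5318-28.1\eta\quad(0\le\eta\le\tfrac1{42}).
\end{equation}
For every A-size $a$,
\begin{equation}\label{ecomp}
D(a)=\Delta(\tfrac12-a),\qquad w_2(a)+\mu(\tfrac12-a)D(a)=0.325-Ra .
\end{equation}

Every heavy slot will have room for one M-item. A light slot is \emph{usable} for $m$ if it has room for two items of size $m$. Let $\gamma=1$ if $m\le\tau$, and $\gamma=139/140$ otherwise. Let $G_m(X)$ be the number of heavy slots of $X$ plus $\gamma$ times its number of usable light slots. A group $X$ of T- and A-items is a \emph{kit} if
\begin{equation}\label{kit}
H(X)-G_m(X)\le w_2(X)+\mu(m)D(X)\qquad\text{for every M-size }m.
\end{equation}
If all light slots are usable for $m$, then \eqref{kit} follows from
\begin{equation}\label{kit0}
H(X)-\#\{\text{slots of }X\}\le w_2(X).
\end{equation}
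Indeed, our groups have at most $R\,\vol(X)$ containers, and for $m>\tau$ we have $R\,\vol(X)/140\le\mu(m)D(X)$.

\paragraph{T-batches.} Let $s\le\nu/2=0.1287$, $K=\lfloor1/s\rfloor$ and $k=\lfloor\nu/s\rfloor$. Per item, a T-batch has
\[h=\min\Bigl\{0.975s,\ \frac{1-Rks}{K-k}\Bigr\}\]
containers with $K$ places, $n$ slots with $k$ places, and $n'$ \emph{auxiliary} containers with $k'=\lfloor0.41/s\rfloor$ places. Here $h+n+n'=Rs$ and $Kh+kn+k'n'=1$. Note that $h\ge s(1-R\nu)/(1-\nu)>0.8s$, so $n\le0.75s$.

For $0.1287<s\le1/7$, a T-batch has $0.025$ slots with one place, $2.17s-0.23$ slots with two places, and $0.205-0.62s$ containers with seven places.

\begin{lemma}\label{T}
A T-batch is a kit and is valid for $w_0$. If $s\le3/28$, then moreover
\begin{equation}\label{eT}
2h-\tfrac{139}{140}n\le w_1(s)+w_2(s)+0.5318D(s).
\end{equation}
\end{lemma}

\begin{proof}
Validity is immediate. For $s\le0.1287$ all slots are usable, so by \eqref{kit0} we need $h-n\le w_2(s)$.

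For $\alpha<0.975$, we have $h\le\alpha s$ and $n'=0$ whenever $\alpha Ks+(R-\alpha)ks\ge1$. We use $\alpha=0.852$ for $s\le1/42$, and $\alpha=0.915$ for $s\le1/15$. The bounds $Ks>1-s$ and $ks>\nu-s$ prove the condition up to $s=1/49$ and $s=1/20$, respectively. Beyond that it suffices to test $s$ just above the jumps of $K$ and $k$. These are $1/49,\dots,1/43,\nu/12,\nu/11$ in the first case, and $1/20,\dots,1/16,\nu/5,\nu/4$ in the second. The smallest values of the left side are $46.018/46$ and $19.01/19$. Thus $h-n=2h-Rs$ is at most $0.154s$ and $0.28s$, respectively. The two sides of \eqref{eT} are separated by $1.1s$ on $(0,1/42]$ and by $1.2s$ on $(1/42,1/15]$.

On $(1/15,0.1287]$, the value $n'$ is positive only on the four intervals
\begin{equation}\label{eaux}
(\tfrac1{11},\tfrac1{10.9}),\quad(\tfrac1{10},\tfrac1{9.925}),\quad(\tfrac19,\tfrac1{8.95}),\quad(\tfrac18,\tfrac1{7.975}).
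\end{equation}
There it equals $(1-10.9s)/2$, $(1-9.925s)/2$, $1-8.95s$ and $1-7.975s$, respectively. Between consecutive points of Table~\ref{tT}, the left sides of both inequalities decrease and the right sides increase. The table therefore proves them.

Finally let $s>0.1287$. Condition \eqref{kit0} reads $0.41-2.79s\le w_2(s)$, which holds. If the slots with two places are not usable, then $m>m_0:=1/2-s\ge5/14$. The left side of \eqref{kit} is then at most $0.1004$ per item. Since $w_2(s)+w_2(m_0)\ge0.5452$ and $w_0(s)+w_0(m_0)=\rho$, the right side is at least
\[(1-\mu(m_0))\,0.5452+\mu(m_0)\rho-h_0(m_0)>0.101 .\qedhere\]
\end{proof}

\begin{table}[htbp]
\centering\small
\caption{Limits from the right in Lemma~\ref{T}. Left sides are rounded up, right sides down.}\label{tT}
\begin{tabular}{lrrllll}
\toprule
$s$&$K$&$k$&$h-n$&$w_2(s)$&Left of \eqref{eT}&Right of \eqref{eT}\\
\midrule
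$1/15$&14&3&0.02213&0.02426&0.08514&0.08526\\
$1/14$&13&3&0.02286&0.02500&0.08996&0.10213\\
$1/13$&12&3&0.02351&0.02584&0.09522&0.10862\\
$1/12$&11&3&0.02396&0.02683&0.10090&0.11618\\
$0.0858$&11&2&0.03013&0.04021&0.11206&0.12518\\
$1/11$&10&2&0.04091&0.04100&0.12989&0.13121\\
$1/10$&9&2&0.04375&0.04800&0.14164&0.14457\\
$1/9$&8&2&0.05000&0.05111&&\\
$1/8$&7&2&0.05313&0.05500&&\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A-batches.} For an A-size $a$ we always write $\eta=a-1/7$. Per item, an A-batch has $n_j$ containers with $j$ places, for $j\in\{1,2,3,4,6\}$, where $\sum n_j=Ra$ and $\sum jn_j=1$. Containers with one or two places are light slots, those with three are auxiliary, and those with four are heavy slots. Eliminating $n_2$ and $n_6$, the number $h=n_4+n_6$ satisfies
\[h=\frac{1-2Ra+n_1-n_3}4+\frac{n_4}2,\qquad h-n_1-n_2-n_4=\frac12-2Ra+\frac{n_1+n_3}2 .\]
We use the three batches of Table~\ref{tA}. Its last three rows follow by substitution, and all $n_j$ are nonnegative. For $a\le0.151$ we have $\eta<0.0082$, and heavy slots do have room for an M-item.

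\begin{table}[htbp]
\centering\footnotesize
\caption{The A-batches.}\label{tA}
\begin{tabular}{llll}
\toprule
&Plain, $a>0.151$&Hedged, $a\le0.151$&Lean, $a\le0.151$\\
\midrule
$n_1$&$2Ra/3-0.1$&$0.0116+\eta$&$4\eta$\\
$n_3$&$0$&$0$&$0.0116$\\
$n_4$&$0$&$0.0542+2\eta$&$0$\\
\midrule
$h$&$0.225-Ra/3$&$w_0(a)+0.03-0.5\eta$&$w_0(a)-0.0029-0.75\eta$\\
$h-n_1-n_2-n_4-w_2(a)\le$&$0$&$-2.7\eta$&$0$\\
$h-n_4-\gamma n_1-(0.325-Ra)\le$&$(1-\gamma)n_1$&$-0.96\eta$&$0.0329(1-66\eta)$\\
\bottomrule
\end{tabular}
\end{table}

Plain and hedged batches are kits. For $m\le1/2-a$ this follows from \eqref{kit0}. For $m>1/2-a$ it follows from the last row and \eqref{ecomp}. In a plain batch the term $(1-\gamma)n_1<0.001$ occurs only for $m>\tau$, where $\mu(m)-\mu(1/2-a)>0.13$ covers it. Since $w_1(a)=w_0(a)+0.03-0.385\eta$, a hedged batch is valid for $w_1$. A plain batch is valid for both $w_0$ and $w_1$.

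\subsection{Enlarging a kit}\label{senlarge}

In this subsection $s\le3/28$ and $a\le0.151$. A T-batch of size $s$ is not valid for $w_1$, and a hedged batch is not valid for $w_0$. Each can be repaired by items of the other kind.

\begin{lemma}\label{lean}
Add to a T-batch of size $s$ a lean batch with $(h-w_1(s))/0.0329$ A-items per T-item, where $h$ refers to the T-batch. The result is a kit that is valid for $w_0$ and $w_1$.
\end{lemma}

\begin{proof}
Put $\phi=h-w_1(s)$, which is positive since $h>0.8s$. Both parts are valid for $w_0$. Under $w_1$ each lean item has a surplus of at least $0.0329$, and these surpluses pay for $\phi$.

Both parts satisfy \eqref{kit0}, so it remains to consider $m>1/2-a=5/14-\eta$. Put $\xi=h-\frac{139}{140}n-w_2(s)$. By Lemma~\ref{T} and its proof, $\xi+\phi\le0.5318D(s)$ and $\xi\le n/140\le0.011D(s)$. By Table~\ref{tA} and \eqref{ecomp}, inequality \eqref{kit} follows from
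\[\xi+(1-66\eta)\phi=(1-66\eta)(\xi+\phi)+66\eta\xi\le(0.5318-34\eta)D(s)\le\mu(m)D(s).\qedhere\]
\end{proof}

In the other order we \emph{top up} a hedged batch with size $s$. Call the pair $(a,s)$ \emph{regular} if $6a+s\le1$. Let $j=\lfloor(1-4a)/s\rfloor+1$ for a regular pair, and $j=\lfloor(1-4a)/s\rfloor$ otherwise. Put
\[k=\lfloor\nu/s\rfloor,\qquad v=\frac{js}{1-Rks},\qquad x=\frac{0.03-0.5\eta}{0.975v}.\]
Per A-item we fill $jx$ places, using this value of $k$. There are $\lfloor(1-4a)/s\rfloor$ of them in each of $x$ heavy slots, which cease to be slots. For a regular pair there is also one in each of $x$ containers with six A-items. The new light containers are slots.

\begin{lemma}\label{top}
Topping up is possible, and its result is a kit that is valid for $w_0$ and $w_1$.
\end{lemma}

\begin{proof}
We have $n_6>0.1>n_4$, so the step is possible if $x\le n_4$. For a regular pair, $js>1-4a$ and $ks>2\nu/3$. Hence $0.975vn_4>1.328(3/7-4\eta)(0.0542+2\eta)>0.03$. For any other pair, $\eta>1/168$, $s>0.094$, $k=2$ and $j\ge3$, and $j=3$ forces $s>0.099$. Hence $v>0.4285$ and $x<0.0647<n_4$.

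The step leaves $H$ unchanged and adds volume $xv$ per A-item. Validity follows from the choice of $x$. It removes $x$ heavy slots and adds $Rxv$ usable light slots. The slack in \eqref{kit} therefore decreases by $x(1-v\psi)$, where
\[\psi=\gamma R+\frac{w_2(s)+\mu(m)D(s)}s\ \ge\ R+\frac{w_2(s)}s .\]

For a regular pair $js>0.396$. In the three ranges $s\le1/42$, $1/42<s\le0.0858$ and $s>0.0858$, the load $ks$ exceeds $0.2335$, $0.193$ and $0.1716$. So $v\psi$ is at least $0.62\cdot1.704$, $0.565\cdot1.83$ and $0.539\cdot1.974$. All three products exceed $1$.

For any other pair $\psi\ge1.974$, so the decrease is below $0.01<2.7\eta$. By Table~\ref{tA} this suffices for $m\le1/2-a$. If $m>1/2-a\ge0.349$, then \eqref{emu} gives $\psi\ge2.15$. The decrease is then below $0.0051<0.96\eta$, which again suffices.
\end{proof}

Per item, a hedged batch has $Ra-h=0.75a-0.055+0.325\eta$ light slots, and topping up adds fewer than $0.048$. Plain and lean batches have at most $0.75a$, and T-batches have at most $0.75s$. Thus
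\begin{equation}\label{eslots}
\text{each of our kits $X$ has at most $0.75\,\vol(X)$ light slots.}
\end{equation}

\subsection{Serving a kit}\label{sserve}

An M-size $m$ \emph{serves} a kit $X$ by a step with $r$ places. Normally we put
\[r=D(X)/\Delta(m),\qquad W=w_0(X)+rw_0(m)=w_2(X)+rw_2(m).\]
In the \emph{exceptional case}, where $X$ is a hedged batch and $a+m>1/2$, we put $r=N$ and $W=\rho N$. Write $h_0=h_0(m)$ and let
\[Y=\min\{rh_0,\ W-H(X)\}.\]
Choose $g'$ heavy slots and $g$ usable light slots with $g'+\gamma g=rh_0-Y$, taking heavy slots first. Add one place to each chosen heavy slot and two to each chosen light slot. Create $Y-g$ new \emph{pairs} and $r-2Y-g'$ new \emph{singles}, that is, containers with two places and with one place. These are not slots.

\begin{lemma}\label{serve}
The step is possible and creates at least $g$ singles. It creates $r(1-h_0)-(1-\gamma)g$ containers, and
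\begin{equation}\label{ebudget}
r(1-h_0)-(1-\gamma)g+2(Rm-\rho)^+g\le Rmr .
\end{equation}
If $X$ is a hedged batch, the result is valid for $w_0$, $w_1$ and $w_2$. If $X$ is valid for $w_0$, then
\begin{equation}\label{eg}
\gamma g\le r\,(h_0-w_0(m)),
\end{equation}
and the result is valid for $w_0$ and $w_2$. It becomes valid for $w_1$ too when one place in each new pair is filled with an A-size.
\end{lemma}

\begin{proof}
There are enough slots if $rh_0+H(X)-W\le G_m(X)$. Normally $W-rh_0=w_2(X)+\mu(m)D(X)$, so this is \eqref{kit}. In the exceptional case it follows from Table~\ref{tA} and $h_0\le0.225+Ra$.

The number of singles is $r(1-2h_0)+g'+2\gamma g\ge g$. If $X$ is valid for $w_0$, then $Y\ge rw_0(m)\ge0.3875r$. This gives \eqref{eg}, and hence $g\le0.097r$ and $Y-g\ge0.29r$. If $X$ is hedged, then $0.79N\le r\le N$ by \eqref{ecomp}, and $Y\ge0.27N>g$. So the step is possible. Inequality \eqref{ebudget} is clear for $m\le\tau$. For $m>\tau$ it follows from $2(Rm-\rho)\le1/140+2R(m-5/14)^+$ and $g\le r/2$.

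The result has $H(X)+Y\le W$ heavy containers. In the exceptional case $w_i(a)+w_i(m)\ge\rho$ for every $i$, which gives validity. Otherwise the result is valid for $w_0$ and $w_2$. If $X$ is hedged and $a+m\le1/2$, it is valid for $w_1$ because $r\le N$ and $w_1(a)-w_0(a)\ge w_0(m)-w_1(m)>0$.

In the remaining case, \eqref{eD} bounds the deficit under $w_1$ by
\[r\bigl(0.631\Delta(m)+0.385m-0.1075\bigr)\le0.082r .\]
Filling adds weight $w_1(a)/(1-2Ra)>0.3$ for each of at least $0.29r$ pairs, which covers the deficit.
\end{proof}

When there is no kit we use an \emph{M-batch}. Per item it has $h^*=\max\{1-Rm,0.45\}$ pairs and $1-2h^*$ singles, hence $\min\{Rm,\rho\}$ containers. It is valid for $w_2$.

\begin{lemma}\label{open}
Fill $j=\lfloor(1-2m)/s\rfloor$ places in each pair of an M-batch with a size $s\le1/6$. The result is valid for $w_0$, $w_1$ and $w_2$.
\end{lemma}

\begin{proof}
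The volume added per pair is at least $(1-2m)\frac j{j+1}\big/\bigl(1-\frac{\rho k}{k+1}\bigr)$, where $k=\lfloor\tau/s\rfloor$. Consider the ranges $s\le1/14$, $1/14<s\le3/28$ and $s>3/28$. In them the triple $(j,k,\min\{w_0(s),w_1(s)\}/s)$ is at least $(3,4,0.59)$, $(2,3,0.695)$ and $(1,2,0.975)$. So each pair gains at least $0.75(1-2m)$ under both $w_0$ and $w_1$.

As $w_1(m)\le w_0(m)$, it suffices to check $h^*-w_1(m)\le0.75(1-2m)h^*$. For $m\le\tau$ this reads $2.325m^2-0.5225m\ge0.08$. For $m>\tau$ it reads $0.085m\le0.0575$. Both hold for M-sizes.
\end{proof}

\subsection{The rules for T-, A- and M-items}\label{srules}

The groups built by the following rules are the \emph{core groups}. Each carries a label. A step uses the first option that applies.
\begin{itemize}
\item \textbf{An M-size} serves a hedged kit, which becomes \emph{closed}. Failing that, it serves any other kit, which becomes \emph{pending}. Failing that, it starts an M-batch, labelled \emph{open}.
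\item \textbf{A T- or A-size} fills an open group as in Lemma~\ref{open}, and the group becomes closed. If there is no open group, it continues as follows.
\begin{itemize}
\item A size $s\le3/28$ tops up a hedged kit, which becomes a \emph{plain} kit. Failing that, it starts a T-batch, labelled a \emph{fresh} kit.
\item An A-size $a\le0.151$ fills a pending group as in Lemma~\ref{serve}, and the group becomes closed. Failing that, it adds a lean batch to a fresh kit, which becomes plain. Failing that, it starts a \emph{hedged} kit.
\item Any other size starts a T-batch or a plain A-batch, labelled a plain kit.
\end{itemize}
\end{itemize}

\begin{lemma}\label{core}
If no kit remains at the end, all core groups are valid for $w_2$. If a kit remains, all core groups except the hedged kits are valid for $w_0$. If a hedged kit remains, all core groups are valid for $w_1$.
\end{lemma}

\begin{proof}
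The preceding lemmas give validity for $w_i$ with the following indices $i$:
\[\begin{array}{cccccc}
\text{closed}&\text{open}&\text{pending}&\text{fresh}&\text{plain}&\text{hedged}\\
0,1,2&2&0,2&0&0,1&1
\end{array}\]
An open group is created only when no kit exists, and a kit only when no open group exists. So the two never coexist. In the same way a hedged kit never coexists with a fresh kit or a pending group.
\end{proof}

\subsection{The rules for S-, F- and Q-items}\label{sF}

Each of the following batches has $R$ containers per unit of volume.
\begin{itemize}
\item An S-batch has $4s-2/3$ singles, $5/9-2.75s$ pairs, and $1/9+0.3s\le w_i(s)$ containers with five places.
\item A Q-batch has $(1-Rq)/2$ triples, and its other items are singles.
\item For $f>40/179$, an F-batch has $(1-Rf)/3\le w_i(f)$ quadruples, and its other items are singles.
\item For $f\le40/179$, an F-batch with parameter $d\in\{0,d(f)\}$ has $0.975f+d$ quadruples, $1-4.475f-3d$ pairs and $5.05f-1+2d$ singles. Of the singles, $2d$ are slots.
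\end{itemize}
There are no other slots in these batches. The choice $d=d(f)$ protects against big items that just fail to fit with a pair. It costs heavy containers, which Q- and A-items repay. The algorithm keeps a \emph{credit}, initially zero.
\begin{itemize}
\item \textbf{An F-size $f<0.21$} fills one place in each triple of an \emph{idle} Q-batch, which ceases to be idle. Failing that, if the credit is at least $Nd(f)$, it subtracts this amount and starts a batch with $d=0$, called \emph{prepaid}. Failing that, it starts a batch with $d=d(f)$, called \emph{indebted}.
\item \textbf{A Q-size $q\le0.262$} fills three places in each slot of an indebted batch, which becomes \emph{settled}. Failing that, it starts a Q-batch, labelled idle.
\item \textbf{An A-size $a\le0.16$} fills one place in each quadruple of an indebted batch, which becomes settled. Only if there is no indebted batch does it follow Section~\ref{srules}. It then adds $0.005$ to the credit for each place it creates.
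\item \textbf{Any other S-, F- or Q-size} starts a batch, with $d=0$ where this applies.
\end{itemize}
The added places fit, because $3\cdot0.262+0.21\le1$ and $4\cdot0.21+0.16\le1$.

\begin{lemma}\label{heavy}
For one of the six functions $w$ of Lemma~\ref{half}, the number of heavy containers built in this section is at most the total $w$-weight of the items of size at most $m_1$, plus $O(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{core}, all core groups are valid for some $w_i$. Settling by a Q-size adds $2d$ heavy containers per F-item. It also adds $6d/(1-Rq)\le10.2d$ Q-items, of total weight $3d$. Settling by an A-size adds no heavy container, and adds weight at least $0.195\cdot0.063/(1-2R/7)>0.018$ per F-item. In both cases the settled group is valid for $w_i$ and for $w_i+c$. If no indebted batch remains, we may therefore take $w=w_i$.

Otherwise take $w=w_i+c$. When a remaining indebted batch was created, there was no idle batch and the credit was below $0.018N$. Both facts have remained true since. Indebted batches are valid for $w$. So are filled Q-batches, which gain at least $0.29\cdot0.195>0.018$ per Q-item. The correction $-0.005$ on the A-items of core groups equals, in total, minus the credit ever issued. Up to $O(1)$, it is cancelled by the correction $d(f)$ on the prepaid batches, which are valid for $w_i$.
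\end{proof}

Two further properties have now been established. Every step creates at most $R$ containers per unit of volume. A step that extends $g$ light slots creates at least $g$ singles that are not slots. We assign one of these singles to each extended slot as its \emph{companion}.

\section{Placing the containers}\label{splace}

\subsection{Big items and reserves}

A big item with gap at most $\tau$ gets a bin of its own, and so does a new heavy container. A light container that is alone in its bin is \emph{lone}. Each class of big items with gap above $\tau$ has at most one \emph{spare}.
\begin{itemize}
\item An arriving big item with gap above $\tau$ opens a bin and becomes the spare, if its class has none. Otherwise it joins a lone container with which it fits. If there is none, it opens a bin and is \emph{free}.
\item A new light container joins a free big item with which it fits, and that item is no longer free. If there is none, the container opens a bin.
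\item When a light slot and a big item come together, in either order, the spare of that item's class becomes the \emph{reserve} of the slot. If the class has a free item, one such item becomes the new spare and is no longer free.
\item When a slot that shares its bin with a big item is extended, the added places go into a new bin. Its companion joins the reserve if it fits there. Otherwise the reserve has \emph{failed}, and the companion is placed like any new light container. All other extensions take place in the container's own bin.
\end{itemize}
A class with a free item always has a spare, so the third rule can be carried out. No lone container ever fits with a free item. A reserve can fail only for an M-size $m>\tau$. The two big items involved are in one class, so both then have gap at most $m$.

\subsection{L-items}

For an L-class with nominal size $m$ put $b=b(m)=\max\{1/2,\ 0.9375-0.975m\}$. Then $b\le Rm$ and $1-b\le w_i(m)$. The load of a container with one L-item is the \emph{actual} size of that item.

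An L-item takes a vacant place of its class if there is one. Otherwise it forms a container by itself, which is placed as above. If this container opens a bin, the item is an \emph{opener}. After the $t$-th opener of the class, if $\lfloor t(1/b-1)\rfloor$ has increased, the largest lone opener of the class receives a second place.

Let $n$ count the items of the class other than those that joined a free item on arrival. Up to $O(1)$, they form $bn$ containers, of which $(1-b)n$ are heavy.

\begin{lemma}\label{sorted}
Suppose that all lone openers of a class exceed $y$ at the end, and that $n_y$ items of the class exceed $y$. Then there are at most $(2-1/b)n_y+1$ lone openers.
\end{lemma}

\begin{proof}
Consider the last time an opener of size at most $y$ received a second place, or the start if this never happened. No lone opener exceeded $y$ at that time. Suppose $t$ openers arrive later. Then $P\ge(1/b-1)t-1$ second places are given later, all to these openers and all to sizes above $y$. The $\ell$ openers that are lone at the end also arrived later. So $\ell+P\le\min\{t,n_y\}$, and $\ell\le(2-1/b)(\ell+P)+1$.
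\end{proof}

\subsection{Prices}

\begin{lemma}\label{nofree}
If no big item is free at the end, then $\ALG\le R\,\vol+O(1)$, where $\vol$ is the total size of the input.
\end{lemma}

\begin{proof}
Give each item $R$ times its size. This pays for the bins of big items with gap at most $\tau$, and for the bins in which an L-item joined a free item. The other items of size at most $1/2$ pay one unit for each of their containers. What remains, apart from the spares, is one bin for each reserve and one more if it failed. The reserve and the big item with its slot together have at least $R>1$. If the reserve failed for size $m$, they have at least $2R(1-m)=2-2(Rm-\rho)$, and \eqref{ebudget} pays the rest.
\end{proof}

From now on suppose that a free item remains, and let $y>\tau$ be the largest gap of such an item. Fix $\theta\in[0,1/2]$. The \emph{price} of a container is defined by its final state:
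\begin{itemize}
\item $2\theta$ for an unextended light slot, and for a companion of load at most $y$;
\item $\theta$ for any other container of load at most $y$, and for an L-item that shares a bin with a big item;
\item $1$ in all other cases.
\end{itemize}

\begin{lemma}\label{price}
Give the big items weights in $[1-\theta,1]$, equal to $1$ for gaps at most $y$. Then, up to $O(1)$, $\ALG$ is at most the sum of these weights, all prices, and a term $2-\omega-\omega'$ for each failed reserve. Here $\omega$ and $\omega'$ are the weights of the two big items involved.
\end{lemma}

\begin{proof}
A lone container has load above $y$ and so has price $1$. A big item that is alone in its bin has weight $1$, unless it is a spare or a reserve. A big item and a container in one bin contribute at least $1$. It remains to consider slots with reserves. An unextended slot accounts for two bins, paid by $2(1-\theta)+2\theta$. An extended slot accounts for three bins. They are paid by its price $1$, the two weights, and either the price of the companion or the failure term.
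\end{proof}

\section{The upper bound}

By Lemma~\ref{nofree} we may assume that $y$ is defined. In each of three ranges of $y$, we distribute the bound of Lemma~\ref{price} over the items so that every feasible bin receives at most $R+O(\eps)$.

\subsection{Large gaps: $y\ge0.453$}

Every container that is light at the end has load at most $0.453$. The largest ones hold three A-items, two F-items, or one L-item with $b>1/2$. Take $\theta=0$. Big items then have weight $1$, and the total price is the number of heavy containers. Use the function $w$ of Lemma~\ref{heavy}, which also pays for the pairs of L-items. By Lemma~\ref{half}, every bin receives at most $R$.

\subsection{Small gaps: $y\le m_1$}

Let $\hat y\le m_1$ be the right endpoint of the class of $y$. Put $\kappa=\rho/\hat y>1.4812$ and $\theta=0.225$. Big items with gap at most $\hat y$ get weight $1$. Items of size $s\le\hat y$ get $\kappa s$. All other items get $R$ times their size. Since $\kappa\le R$ and $1+\kappa\hat y=R$, every bin receives at most $R$.

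We show that the weights of the items of size at most $1/2$ cover all prices and failure terms. A failure term for size $m$ is zero if $m\le\hat y$, and is at most $2(Rm-\rho)$ otherwise.

\emph{Sizes other than T, A and M.} An L-item costs at most $b\le Rm$, and a Q-batch at most $1.3q$ per item. An S-batch costs at most $1.11s$ if $2s\le y$. Otherwise it costs at most $Rs-0.775(4s-2/3)\le1.37s$. An F-batch with $d=d(f)$ costs at most $Rf-0.775(5.05f-1)-1.1d\le0.283\le1.42f$. For $f>40/179$ the cost is at most $1.11f$. A prepaid batch costs at most $1.1d(f)$ more per item than an indebted one. We charge this through the credit, at most $0.0055$ to each A-item.

\emph{Filling.} A filling step other than topping up costs $0.225R$ per unit of volume. Settling by a Q-size costs a further $0.775$ per slot, against a volume above $1.2$. These costs, with the credit charge, are covered.

\emph{M-steps with $m<\hat y$.} Here $m\le y$. Serving costs at most $0.775g+(Y-g)+0.225(r-2Y)\le0.55Y+0.225r$. As $Y\le29r/60$, this is below $0.491r\le\kappa mr$. The same bound per item holds for an M-batch.

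\emph{M-steps with $m\ge\hat y$.} An M-batch costs at most $\rho$ per item, which is covered. In serving, the new containers and failure terms are covered by \eqref{ebudget} if $m>\hat y$. If $m=\hat y$, they exceed the weights by at most $(1-h_0-\rho)r\le r/280$. Each extended light slot costs a further $0.55$. We charge these amounts to the kit. For a kit $X$ valid for $w_0$, inequality \eqref{eg} bounds the charge by $\chi(m)D(X)$, where
\[\chi(m)=\frac{0.554\,(h_0(m)-w_0(m))+1-h_0(m)-\rho}{\Delta(m)} .\]
This function increases on $[\tau,5/14]$ and then decreases. We have $\chi(5/14)<0.307$ and $\chi(0.365)<0.274$.

\emph{Kits valid for $w_0$.} We consider each kit just before it is served, or at the end if it never is. If $X$ has $e$ auxiliary containers, its price is at most
\[0.45R\,\vol(X)+0.55(H(X)+e)\le1.23375\,\vol(X)+0.55e .\]
A T-item outside the intervals \eqref{eaux} thus costs at most $(1.23375+0.821\chi)s$. Inside them $n'\le0.05s$, and for A-items $n_3\le0.0116$. In both cases $D(s)\le0.575s$, and the cost with the credit charge is at most $(1.317+0.575\chi)s$. If $\hat y\le0.365$, both bounds are below $1.5s\le\kappa s$. Otherwise $\chi<0.274$, and both are below $1.48s\le\kappa s$.

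\emph{Hedged kits.} The price per item is $0.19275+0.95875\eta$. Suppose the kit is served by $m\ge\hat y$, and recall that $r\le N$. In the exceptional case $g/N\le n_1$. Otherwise, since heavy slots are taken first,
\[\gamma g/N\le\bigl(h-w_2(a)-0.468D(a)-n_4\bigr)^+\le0.0164 .\]
So $g/N\le0.0166+\eta$ in both cases. The cost per item is at most
\[0.19275+0.95875\eta+0.0055+\tfrac1{280}+0.55(0.0166+\eta)\le0.211+1.51\eta\le\kappa a .\]

\subsection{Intermediate gaps: $m_1<y<0.453$}

Choose $\lambda$ from Table~\ref{ty}, and put $\theta=\lambda/(1+\lambda)$ and $\delta=0.975+2.3\lambda$. Big items get weight $1$ if their gap is at most $y$, and $1-\theta$ otherwise. All failure terms are then zero.

We multiply all prices by $1+\lambda$. The scaled price of a group is at most
\[\#\{\text{containers of load above }y\}+\lambda\,\#\{\text{containers}\}+\lambda\,\#\{\text{light slots ever created}\}.\]
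We distribute it so that an item of size $s$ receives at most $\delta s+\beta(s)$, for a \emph{bonus} $\beta(s)$. A bin then receives at most $R$, before scaling, if its bonuses sum to at most
\begin{align*}
\Gamma_0&=0.575-0.75\lambda&&\text{when it has no big item,}\\
\Gamma_1&=0.0625+0.4\lambda&&\text{when its big item has gap above }y,\\
\Gamma_2&=\rho(1+\lambda)-\delta y&&\text{when its big item has gap at most }y.
\end{align*}
Let $\iota=1$ if $y<0.42$, and $\iota=0$ otherwise.

\paragraph{The bonuses when a kit remains.} We use Lemma~\ref{core} and \eqref{eslots}.
\begin{itemize}
\item \emph{T-items.} Auxiliary containers of load above $y$ occur only in the second and fourth intervals of \eqref{eaux}, and only if $y<0.42$. So $\beta_T=0.004\iota$ suffices for $s>1/10$, and $0$ for smaller $s$.
\item \emph{S-items.} The bonus $0$ suffices. If $2s>y$, then $\lambda=0.265$ and $s>m_1/2$, and the excess over $\delta s$ is $2/3-3.425s-0.75\lambda s<0$.
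\item \emph{F-items.} Consider a batch with $d=d(f)$. If $2f\le y$, the excess is at most $0.018-0.114\lambda<0.012$. Otherwise it is $E(f)=1-4.475f-0.75\lambda f-2(1-\lambda)d(f)$, which decreases in $f$. So we take $\beta_F=\max\{0.012,\ E(\max\{1/5,y/2\})\}$. A prepaid batch costs at most $2(1-\lambda)d(f)\iota$ more per item. We charge this through the credit, at most $0.01(1-\lambda)\iota$ to each A-item.
\item \emph{A-items.} A hedged kit has excess $0.03-0.5\eta+\lambda(0.325\eta-0.055)$ per item. In other groups the excess is at most $n_3\le0.0116$. So we take $\beta_A=0.03-0.055\lambda+0.01(1-\lambda)\iota$.
\item \emph{Q-items, M-items, and L-items in classes below that of $y$.} These cost at most $w_0(s)+\lambda Rs$, so $\beta_Q=0.0625-0.1875\lambda$ suffices.
\item \emph{Other L-items.} Before scaling, a class costs at most $b$ per item. For the class of $y$ we need more if $b>\rho$. Put $n_*=\min\{n,n_y/b\}$. By Lemma~\ref{sorted} its $n$ items cost, up to $O(1)$, at most
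\[bn-(1-\theta)(2b-1)(n-n_*)\le bn-(b-\rho)(n-n_*)\le\rho n+(1-\rho/b)n_y .\]
So its items of actual size at most $y$ can be given $\min\{b,\rho\}$. All the L-items under discussion get at most $b^*(y)$, where $b^*=\max\{b,R-\rho/b\}$ is nonincreasing. These amounts also cover the price $\theta$ of items that joined a free item. We take $\beta_L=(1+\lambda)b^*(y)-\delta y$, up to $O(\eps)$.
\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{Parameters for intermediate gaps. Bonuses are bounded at the left end of each range, and $\Gamma_2$ at the right end.}\label{ty}
\begin{tabular}{lllll}
\toprule
$y$&$(m_1,0.4)$&$[0.4,0.42)$&$[0.42,0.43)$&$[0.43,0.453)$\\
\midrule
$\lambda$&0.265&0.14&0.09&0.053\\
$\beta_T$&0.004&0.004&0&0\\
$\beta_A\le$&0.02278&0.03090&0.02505&0.02709\\
$\beta_F\le$&0.03879&0.05304&0.04608&0.02933\\
$\beta_Q\le$&0.01282&0.03625&0.04563&0.05257\\
$\beta_L\le$&0.16345&0.10535&0.07908&0.07406\\
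\midrule
$\Gamma_1$&0.16850&0.11850&0.09850&0.08370\\
$\Gamma_2\ge$&0.06195&0.08226&0.09124&0.08225\\
\bottomrule
\end{tabular}
\end{table}

We write a set of items as the word of its nonzero bonuses. Thus $T$, $A$, $F$, $Q$ and $L$ stand for sizes above $1/10$, $1/7$, $1/5$, $1/4$ and $m_1$. Note that $2\beta_T\le\beta_A$.

\emph{A big item with gap above $y$.} Every word of total size below $1/2$ is dominated by one of
\[LT,\quad QF,\quad QAT,\quad FF,\quad FAA,\quad AAA .\]
In the four ranges, the largest of these sums is at most $0.1675$, $0.1149$, $0.0962$ and $0.0836$. Each is below $\Gamma_1$.

\emph{A big item with gap at most $y$.} An L-item of the class of $y$ has weight at most $\rho$ here and leaves room $O(\eps)$, as required. Every other word is dominated by one of
\[QA,\quad FA,\quad AAT,\quad FF\ (\text{if }y>0.4),\quad AAA\ (\text{if }y>3/7),\quad QF\ (\text{if }y>0.45).\]
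Table~\ref{ty} bounds all these by $\Gamma_2$, except for $FF$ and $FA$ in the two middle ranges. There $2\beta_A\le\Gamma_2$, and also $2\beta_F\le\Gamma_2$. Indeed, both sides of the latter inequality are affine in $y$. At the ends of the two ranges it follows from $0.1061\le0.1082$, $0.0764\le0.0822$, $0.0922\le0.1030$ and $0.0468\le0.0912$.

\emph{No big item.} For $\lambda\le0.14$, every item has $\beta(s)\le\Gamma_0s$. For $\lambda=0.265$ we have $\Gamma_0>0.376$. Items above $1/3$ then have bonus at most $0.164$, and the others at most $0.2s$. This suffices unless two items exceed $1/3$. In that case the other bonuses sum to at most $\max\{2\beta_A,\beta_F+\beta_T\}<0.046$, and the total is below $0.374$.

\paragraph{When no kit remains.} All core groups are now valid for $w_2$. An M-item receives $w_2(m)+\lambda Rm$. A T- or A-item receives $w_2(s)+2.3\lambda s+e(s)$, where $e(s)$ covers auxiliary containers and the credit charge. For T-items $e(s)$ is the bonus used above, and for A-items $e(s)=0.0116+0.01(1-\lambda)\iota\le0.0216$.

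Only M-items can receive more than before, so we need only consider bins that contain one. The bonus of an M-item is at most $19/120-\lambda/4$. This is below both $\Gamma_0/3$ and $0.164$, so the argument for bins without a big item stands.

Now consider a bin with a big item and an M-item. At most one item in it has $e(s)>0$. By Lemma~\ref{half}, the items other than the big one receive at most
\[\rho+0.0216+\lambda(R/2+0.75/6)\le\rho+R\lambda=(1+\lambda)(R-1+\theta).\]
This suffices if the gap exceeds $y$.

If the gap is at most $y$, the items below $1/3$ have total size less than $y-1/3<0.12$. They all have $e(s)=0$, since a size above $1/10$ requires $y>0.43$. At most one of them exceeds $1/15$. By Table~\ref{tw}, the $w_2$-weight $\Omega$ of these items and the M-item is at most $0.502$, $0.5237$, $0.5253$ and $0.5369$ in the four ranges. Together they receive at most $\Omega+\lambda(2.3y-0.25)$. This is at most $\rho(1+\lambda)$ provided that
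\[\Omega+\lambda(2.3y-0.8)\le0.55 .\]
In the four ranges the left side is at most $0.5338$, $0.5470$, $0.5424$ and $0.5498$.

\medskip
In every case each bin of an optimal packing receives at most $R+O(\eps)$. Summing over these bins and rescaling $\eps$ proves Theorem~\ref{main}.\qed

\section{Related work and prior art}

\emph{Upper bounds.} Yao \cite{Yao} reached $5/3$. Lee and Lee \cite{LL} introduced the harmonic algorithms, which were refined by Ramanan et al.\ \cite{RBLL}, by Seiden \cite{Seiden} ($1.58889$), by Heydrich and van Stee \cite{HvS} ($1.5813$), and in \cite{AH,Martin}. The last two are the closest earlier results.

\emph{Lower bounds and framework floors.} The bound of \cite{LB} improved on those of van Vliet \cite{Vliet} and of Balogh, Békési and Galambos \cite{BBG}. Super Harmonic algorithms cannot beat $19/12$ \cite{RBLL}, and Extreme Harmonic algorithms cannot beat $1.5762$ \cite{HvS}. Both frameworks prescribe a fixed fraction for each size class. Our fractions depend on the other classes, so neither floor applies.

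\emph{Borrowed ideas.} Weight functions go back to Ullman \cite{Ullman}, and leaving room for big items appears in \cite{Yao,LL}. Containers of several cardinalities come from Advanced Harmonic \cite{AH}. So does the analysis by a threshold such as $y$, in which the cost of a shared bin is split between its two parts. The rule for L-items, which keeps the smallest items unpaired, follows Babel et al.\ \cite{BCKK} and its use in \cite{HvS,AH}. The last three rows of Table~\ref{tA} correspond to the three branches of the adversary in \cite{LB}. Martin \cite{Martin} singled out bins with two items just above $1/3$ as a bottleneck of Advanced Harmonic, and proposed adaptive pairing as the remedy.

\section{Open problems}

\begin{enumerate}
\item \textbf{The remaining gap.} The optimal deterministic ratio lies between $1.54278$ and $1.55$. Our algorithm ignores the exact sizes of items near $1/7$, which the adversary of \cite{LB} chooses adaptively. Can an analogue of Lemma~\ref{sorted} for these items lower the bound?
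\item \textbf{Larger budgets.} We open at most $R$ containers per unit of volume, even when the optimum must waste space. Does a stronger lower bound on $\OPT$ give a better ratio?
\item \textbf{The additive constant.} Can the ratio $1.55$ be attained with few classes and short batches?
\end{enumerate}

\end{document}
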